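# Regulating Social Learning on a Biased Recommendation Platform

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform learns a new product's quality from reviews and commits to a policy for recommending it to $T$ successive consumers. It may value sales more than consumers do. If it can keep reviews secret, it can oversell the product indefinitely. If it must publish them at once, learning can stop too early. I study a regulator who knows $T$, does not know the platform's bias, and only fixes the date by which each review must be published. Under regularity conditions allowing finite or continuous quality, releasing one review every $\Theta(\log^2T)$ periods limits the total consumer loss to $O(\log^3T)$. This holds for every best response of every platform whose payoff from a sale is nondecreasing in quality and biased towards consumption. With Gaussian signals and a prior density bounded above and below near the outside option, no release schedule improves this rate by more than a factor of order $(\log\log T)^2$. With binary quality, an unfavorable prior and bounded likelihood ratios, a schedule tuned to the environment brings every such platform within a constant, independent of $T$, of the surplus attainable by dictating consumption.

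## 1 Introduction

Platforms that recommend books, hotels and restaurants know more about past consumer experience than their users do. A large literature explains why this can be socially useful. Nobody wants to try an unpromising product for the benefit of later buyers, but a platform that hides its data can pool such trials with sound recommendations. The conclusion usually rests on the platform wanting what is best for consumers. A platform that earns commissions can use the same pooling to sell products it knows to be bad.

I ask whether society can keep the first use of secrecy while preventing the second. I start from the model of Lyu (2024), allow general quality, and add a regulator. She announces a *release schedule*, which says how many of the earliest reviews must be public in each period. She does not read the reviews, restrict recommendations or use money. The platform then commits to the recommendation policy that serves its own objective. I measure the consumers' total loss relative to knowing quality from the start.

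Two of Lyu's findings suggest that a schedule might work. Consumer incentives bind only early in the product's life, and in that phase a biased platform behaves like a benevolent one. Secrecy thus seems useful at first and harmful later. With a continuum of qualities, however, learning never ends: products near the outside option need trials throughout their life.

My main result, Theorem 1, shows that a steady, slow release resolves the conflict. Under regularity conditions, publishing one review every $\Theta(\log^2T)$ periods gives a loss of $O(\log^3T)$. The bound covers all best responses of all platforms whose payoff is nondecreasing in quality and biased towards consumption, including a pure sales maximizer. In comparison, full secrecy and full transparency can both lose order $T$. With continuous quality, even a planner who dictates consumption loses order $\log^2T$.

Theorem 2 shows that the exponent 3 cannot be improved. With Gaussian signals and a prior density bounded above and below near zero, every release schedule loses at least order $\log^3T/(\log\log T)^2$ against a sales maximizer. Slow release permits too much overselling. Fast release occasionally makes a good product impossible to sell.

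Theorem 3 returns to Lyu's binary model, with an unfavorable prior and bounded likelihood ratios. There, an embargo tuned to the environment, followed by a steady release, delivers the dictator's surplus up to a constant independent of $T$. Platform bias and consumer incentives together then have only a bounded cost.

The main difficulty is that the regulator does not choose the policy, so exhibiting a good incentive-compatible policy is not enough. Nor does it suffice to show that such a policy is roughly optimal for the platform. Products of quality within $T^{-1/2}$ of the outside option account for order $\sqrt T$ sales but only order one of consumer surplus. The platform's stake in them dwarfs the loss I want to bound. I therefore build, for each level of quality, a deviation that rescues the products above that level while preserving the platform's marginal sales.

**Related literature** – Kremer et al. (2014), Che & Hörner (2018) and Lyu (2024) characterize optimal recommendation policies. Mansour et al. (2020) and Sellke & Slivkins (2021) construct incentive-compatible policies with low regret. Mansour et al. (2022) and Section 5.3 of Lyu (2024) allow a misaligned platform and optimize its objective. I take that optimization as a constraint and protect the consumers. For a benevolent platform, mandatory publication only removes options. In my setting, it is what makes a sublinear loss possible.

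Immorlica et al. (2020) and Koh & Li (2026) show that withholding evidence can sustain exploration, the latter through a period of silence followed by full disclosure. Their designer controls what consumers learn, whereas mine faces a better-informed, self-interested sender. Bahar et al. (2015) let consumers observe one another under a benevolent platform. Ichihashi (2019) protects a receiver in static persuasion (Kamenica & Gentzkow, 2011) by limiting the sender's information. The logarithmic benchmarks and the change-of-measure method come from Lai & Robbins (1985) and Lai (1987).

Section 2 sets up the model. Sections 3 and 4 give the upper and lower bounds. Section 5 treats binary quality and several products, and Section 6 concludes. Proofs are in Appendix A.

## 2 The Main Model

### 2.1 The Setting and the Regulator's Problem

A product has unknown quality $\theta\in[-1,1]$, drawn from a common prior. In each period $t=1,\dots,T$, a new consumer either buys it ($a_t=1$) and receives $\theta$, or declines and receives zero. Total sales are $S=\sum_ta_t$.

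The platform starts with a signal $s_1$. Each sale gives it the next of the reviews $s_2,s_3,\dots$. All signals are independent given $\theta$, and the reviews are identically distributed. In period $t$ the platform holds $N_t=1+\sum_{r<t}a_r$ signals. Let $\mathcal F_n$ be the information in the first $n$ signals, and write
$$m_n=E[\theta\mid\mathcal F_n],\qquad \mu_t=m_{N_t},\qquad \ell=\log T.$$

A *release schedule* is a sequence of integers $0\le k_1\le\dots\le k_T$. Consumer $t$ knows the date and sees the record $\mathcal P_t$, which lists the first $\min(k_t,N_t)$ signals. She also receives a private message from the platform, and observes nothing else.

By the revelation principle, messages can be taken to be recommendations. A *policy* chooses $a_t$ from the signals in hand and an independent randomization. It is *incentive-compatible* (IC) if, for all $t$,
$$E[\theta a_t\mid\mathcal P_t]\ \ge\ 0\ \ge\ E[\theta(1-a_t)\mid\mathcal P_t].$$

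The platform's payoff is $U=E[v(\theta)S]$. Its *type* $v$ is any nondecreasing function on $[-1,1]$ with $\theta\le v(\theta)\le1$. Examples are benevolence, $v(\theta)=\theta$; sales maximization, $v\equiv1$; and Lyu's commission model, $v(\theta)=(\theta+\beta)/(1+\beta)$ with $\beta\ge0$.

The regulator announces a schedule, and the platform then commits to an IC policy. A *response* is an IC policy whose payoff is within 1 of the supremum over IC policies. Responses always exist and include all exact best responses.

**The Regulator's Problem:** The consumer loss from a policy is
$$R=T\,E[\theta^+]-E[\theta S]=E[\theta^+(T-S)]+E[\theta^-S].$$
The regulator wants $R$ to be small for all types and all responses. Let $R^d$ be the infimum of $R$ over all policies, IC or not. This is the dictator's loss.

**Assumption 1.** There are constants $\Gamma\ge1$ and $x_0\in(0,1]$ such that:

(i) $P(m_1>0)>0$.

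(ii) For each $n\ge 1$, some $\mathcal F_n$-measurable estimator satisfies $P_\theta(|\hat\theta_n-\theta|\ge x)\le\Gamma e^{-nx^2/\Gamma}$ for all $x>0$ and all $\theta$ in the prior's support.

(iii) On $[-x_0,x_0]$, one of the following holds:

- (a) The prior has no mass.
- (b) The prior has a density between $1/\Gamma$ and $\Gamma$. Moreover, the densities $f_\theta$ of each signal satisfy $E_\theta[(f_\theta/f_{\theta'})^\lambda]\le e^{\Gamma\lambda^2(\theta-\theta')^2}$ for all $\lambda\ge1$ and all $\theta,\theta'$ in the interval.

Condition (i), taken from Lyu (2024), lets sales begin. Condition (ii) holds if reviews contain an unbiased sub-Gaussian rating. The signal condition in (b) holds for Gaussian noise, and for finite rating scales whose probabilities are Lipschitz in $\theta$ and bounded away from zero. With finitely many nonzero quality levels, (ii) and (iii) only require distinct review distributions.

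Throughout, $c$ and $C$ denote positive constants that depend only on the prior and the signals. They may change from line to line.

### 2.2 Discussion on Model Assumptions

1. **The instrument.** A schedule can be enforced without interpreting reviews. It does require that reviews be authentic and released in order. Their dates, and the number still unreleased, stay private.

2. **The platform.** As in the literature, the platform can commit. Its bias may be arbitrarily strong, but it is towards consumption. I do not cover a platform that wants to suppress a good product.

## 3 A Schedule for Every Bias

### 3.1 The Failure of Secrecy and of Transparency

Let $r(k)=E[\theta^+]-E[m_k^+]$ be the loss of a consumer who sees $k$ signals and gets no advice. A sales maximizer leaves consumers essentially nothing beyond what the schedule gives them.

**Lemma 1.** *Under any schedule, every response of the type $v\equiv1$ has $R\ge\sum_tr(k_t)-1$.*

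**Proposition 1.** *(a) Under secrecy, $k_t=0$, every response of the type $v\equiv1$ has $R\ge T\min(E\theta^+,E\theta^-)-1$. (b) Under transparency, $k_t=t+1$, every IC policy has $R\ge(T-n)E[\theta^+;m_n<0]$ for every $n\ge1$.*

Both losses are linear in $T$ whenever a good product can look bad after finitely many signals.

### 3.2 The Steady Schedule

The *steady schedule with spacing $M$* is $k_t=\lfloor(t-1)/M\rfloor$. It releases one signal every $M$ periods.

**Theorem 1.** *Under Assumption 1, there are constants $A,C,T_0$ with the following property. If $T\ge T_0$ and $A\log^2T\le M\le\log^3T$, then every response of every type to the steady schedule satisfies*
$$R\le CM\log T.$$

The choice $M=\lceil A\log^2T\rceil$ gives $O(\log^3T)$. A regulator who knows nothing but $T$ can take $M=\lceil\log^2T\,\log\log T\rceil$, at the cost of a factor $\log\log T$.

The theorem follows from two lemmas, one for each kind of mistake.

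**Lemma 2.** *Under Assumption 1(ii)–(iii) and any steady schedule, every IC policy satisfies $E[S;\theta\le-\delta]\le CM/\delta$ for all $\delta>0$.*

**Lemma 3.** *Under the conditions of Theorem 1, every response satisfies $E[T-S;\theta\ge\delta]\le CM(1/\delta+\ell)$ for all $\delta\in(0,1]$.*

Lemma 2 uses only consumer rationality: a growing record eventually exposes a bad product. Lemma 3 uses the platform's self-interest. If it missed too many sales of products better than $\delta$, it could profitably deviate as follows. It tests the product at full speed until quality $\delta$ would be recognized, dropping it only when it is clearly bad. It then resumes its old policy, and also sells whenever its belief is favorable. Products that survive the test never fall behind their old sales count, so marginal sales are preserved.

To see the intuition for the spacing, note that at date $t$ the test is still selling qualities down to about $-\sqrt{\ell/t}$. Consumers accept this as long as the record cannot distinguish these from slightly positive qualities. A record of $t/M$ reviews does so only if it is an outlier, which has probability about $e^{-cM/\ell}$. This is polynomially small in $T$ once $M$ is of order $\ell^2$.

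## 4 Optimality of the Rate

The dictator's benchmark is of the kind established by Lai (1987). I include a short proof for this setting.

**Lemma 4.** *Under Assumption 1 with case (iii)(b), $c\ell^2\le R^d\le C\ell^2$ for large $T$.*

Theorem 1 thus loses one more logarithmic factor than the dictator. Almost all of that factor is unavoidable.

**Theorem 2.** *Suppose every signal is distributed as $\mathrm{Normal}(\theta,1)$, and the prior has a density between two positive constants on a neighborhood of zero. For large $T$ and every release schedule, every response of the type $v\equiv1$ satisfies*
$$R\ge c\,\frac{\log^3T}{(\log\log T)^2}.$$

In this environment, the value of the regulator's problem is therefore $(\log T)^{3+o(1)}$, and a steady schedule attains it.

The proof is a dichotomy in $W=\sum_t1/(k_t+1)$. Lemma 1 gives a loss of at least order $W$. If $W$ is small, there is a stage at which the record grows quickly relative to the product's age. An unlucky record at that stage blocks sales until the unreleased reviews run out. I show that every IC policy, even a benevolent one, then loses at least $\sqrt T$.

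## 5 Binary Quality and Several Products

### 5.1 Binary Quality

Let $\theta=\theta_H>0$ with probability $p$, and $\theta=\theta_L<0$ otherwise. Let $I$ be the Kullback–Leibler divergence of a review's distribution under $\theta_L$ from its distribution under $\theta_H$. Define
$$\alpha=\frac{p\theta_H}{(1-p)|\theta_L|},\qquad \tau=\Big\lceil\frac{\log T}{\alpha I}\Big\rceil.$$

**Theorem 3.** *Suppose $E\theta<0$, $P(m_1>0)>0$, $I>0$, and all signals have bounded log-likelihood ratios. There are constants $M$ and $C$, independent of $T$, such that under the schedule $k_t=\lfloor(t-\tau)^+/M\rfloor$, every response of every type satisfies*
$$R\le R^d+C.$$

During the embargo, incentive compatibility allows at most $\alpha$ expected sales of a bad product per period. The embargo lasts just long enough for these to add up to $\log T/I$, which is what the dictator would spend on testing. The gradual release afterwards lets the platform finish the few tests that remain.

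### 5.2 Several Products

Now let each consumer choose among $K$ products and the outside option. The qualities $\theta_i$ take finitely many nonzero values and may be correlated. Each product has its own signals, independent across products given the qualities. Their distribution depends only on that product's quality, and different qualities give different review distributions.

The platform earns $(1-b)\theta_i+b$ from selling product $i$, where $b\in[0,1)$. The loss is measured against always choosing the best option.

**Proposition 2.** *Suppose each product is, with positive probability, the unique best option given the initial signals. Apply the steady schedule to each product. There are $A,C,T_0$, independent of $b$, such that for $T\ge T_0$ and $M\ge A\log T$, every response has $R\le CM/(1-b)$.*

## 6 Conclusion and Methodological Remarks

In the environments above, social learning with a polylogarithmic loss does not require a benevolent platform. Publication limits the sales of bad products, while the platform's desire for sales makes it search for good ones.

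The proof never solves the platform's problem. It compares an arbitrary response with a family of deviations, one for each quality level, built on the same sequence of reviews. This may help in other problems where a sender controls the flow of her own information.

Three questions remain open: the $(\log\log T)^2$ gap, whether rules other than release schedules can do better without interpreting reviews, and commissions that differ across products.

## A Proofs

### A.1 Preliminaries

All policies are run on the same signal sequence. Given the randomization, $N_t$ is a stopping time. Hence $E[\theta X]=E[\mu_tX]$ for any bounded $X$ known to the platform at date $t$. Optional sampling also gives $E[\mu_t^+]\ge\kappa:=E[m_1^+]$.

Call a sale *covered* if $N_t\ge k_t$, and *exposed* otherwise. Define
$$\bar a_t=a_t1\{N_t\ge k_t\},\qquad Y_t=E[\theta\bar a_t\mid\mathcal F_{k_t}].$$
At most one sale is made with exactly $n$ signals in hand. Let $X_n$ indicate that this sale occurs and is exposed. When $N_t<k_t$, the consumer knows that she sees every signal. An IC policy therefore makes exposed sales only when $\mu_t\ge0$, and it satisfies
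$$S=\sum_t\bar a_t+\sum_nX_n,\qquad Y_t\ge0,\qquad E[\theta X_n\mid\mathcal F_n]\ge0.\tag{1}$$

Call a policy *regular* if it sells whenever $\mu_t\ge0$ and makes no exposed sale when $\mu_t<0$. A regular policy with $Y_t\ge0$ for all $t$ is IC. Covered sales made when $\mu_t\ge0$ contribute nonnegatively to $Y_t$. In particular, the *myopic* policy, which sells exactly when $\mu_t\ge0$, is IC.

Assumption 1(iii) implies $P(|\theta|\le x)\le Cx$. So for every nonincreasing $g\ge0$,
$$E[g(|\theta|)]\le C\int_0^1g(x)\,dx.\tag{2}$$
I also use the data-processing inequality: for any event $F$,
$$\mathrm{KL}(P\,\|\,P')\ge P(F)\log\frac1{P'(F)}-\log2.\tag{3}$$

### A.2 Proofs for Lemma 1 and Proposition 1

Given a response, define a new policy, marked by primes. It sells if $\mu_t'\ge0$ or $\bar a_t=1$. Otherwise, if $N_t'\ge k_t$, it sells with probability $q_t$. Here $q_t$ is the largest $\mathcal F_{k_t}$-measurable number in $[0,1]$ that keeps $Y_t'\ge0$.

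If $N'_t=N_t$ and the response sells, then so does the new policy. By induction $N_t'\ge N_t$, so the new policy has the signals needed to compute $\bar a_t$. At $q_t=0$ we have $Y'_t\ge Y_t\ge0$. The new policy is therefore well defined, regular and IC.

Write $k=k_t$. Either $Y'_t=0$, or $q_t=1$ and $Y_t'=m_kP(N_t'\ge k\mid\mathcal F_k)$. Hence
$$E[\theta a_t']\le E[m^+_{\min(k,N_t')}]\le E[m_k^+],$$
so $R'\ge\sum_tr(k_t)$. Since $S'\ge S$ and the original policy is a response of $v\equiv1$, we have $E|S'-S|\le1$. Thus $|R'-R|\le1$, which proves Lemma 1.

Proposition 1(a) follows because $r(0)=\min(E\theta^+,E\theta^-)$. Under transparency every sale is exposed, so $m_n<0$ implies $S<n$. This gives part (b). Q.E.D.

### A.3 Proof for Lemma 2

**Claim.** *If $k\ge1$, $0\le X\le1$ and $E[\theta X\mid\mathcal F_k]\ge0$, then $E[X;\theta\le-\delta]\le Ck^{-1/2}e^{-ck\delta^2}$.*

*Proof for the claim.* First let $\delta\ge k^{-1/2}$, and put $F=\{\hat\theta_k\le-\delta/2\}$. Since $E[\theta X;F]\ge0$,
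$$E[X;\theta\le-\delta]\le P(F^c,\theta\le-\delta)+E[\theta^+;F]/\delta.$$
In both terms the estimation error is at least $(|\theta|+\delta)/4$. By Assumption 1(ii), the sum is at most
$$\Gamma e^{-ck\delta^2}E[(1+\sqrt k|\theta|)e^{-ck\theta^2}]\le Ce^{-ck\delta^2}E[e^{-ck\theta^2/2}].$$
Now apply (2). For $\delta<k^{-1/2}$, use the bound at $k^{-1/2}$ and add $P(|\theta|\le k^{-1/2})\le Ck^{-1/2}$. □

Apply the claim to each term in (1). Each value of $k_t$ occurs at most $M$ times. So for $\delta\le1$,
$$E[S;\theta\le-\delta]\le M+(M+1)\sum_{k\ge1}Ck^{-1/2}e^{-ck\delta^2}\le CM/\delta.$$
For $\delta>1$ the left side is zero. Q.E.D.

### A.4 Proofs for Lemma 3 and Theorem 1

Fix a type $v$ and a response $\phi$. Unprimed variables refer to $\phi$. Take $T$ large and put $\eta=T^{-12}$.

**Step 1: A test.** By Assumption 1(ii), $E[e^{cn(\theta-\hat\theta_n)^2}]\le C$. By Jensen's inequality, the same holds with $m_n$ in place of $\theta$. So for a large constant $B$ and $w_n=B\sqrt{\ell/n}$, the event
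$$G=\{|m_n-\theta|\le w_n\text{ for all }1\le n\le T\}$$
has $P(G^c)\le\eta$. Let $\sigma$ be the first $n\in\{1,\dots,T\}$ with $m_n<-2w_n$, or $\infty$ if there is none. On $G$, $\sigma<\infty$ implies $\theta<-w_\sigma$.

Call a sale *plausible* if it is made with $n$ signals in hand and $m_n\ge-2w_n$. On $G$ this requires $\theta\ge-3w_n$. A product with $\theta<0$ thus has at most $9B^2\ell/\theta^2$ plausible sales on $G$. By (2), under any policy,
$$E[\theta^-\cdot\#\{\text{plausible sales}\}]\le E[\min(T,9B^2\ell/|\theta|)]+T\eta\le C\ell^2.\tag{4}$$

**Step 2: The deviations.** For an integer $h\ge M$, define a policy $\phi^h$, marked by primes. If $N'_t=\sigma$ at some date $t\le h$, the product is *dropped* and never sold again. A product that has not been dropped is treated as follows.

- For $t\le M$, sell if $\mu'_t\ge0$ or $a_t=1$. Otherwise sell with probability $q_t$, the largest number in $[0,1]$ giving $E[\theta a'_t]\ge0$. Take $q_t=0$ if there is no such number.
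- For $M<t\le h$, sell.
- For $t>h$, sell if and only if $\mu_t'\ge0$ or $\bar a_t=1$.

As in A.2, $N_t'\ge N_t$ unless the product has been dropped, so the policy is well defined.

If $q_t<1$, then $E[\theta a_t']\le0$, and therefore
$$E[\theta^-a'_t]\ge E[\theta^+a_t']\ge E[(\mu'_t)^+]\ge\kappa>0.$$
All sales up to date $h$ are plausible. By (4), at most $C\ell^2$ dates have $q_t<1$. This is at most $M/2$ if $A$ is large. Hence a product that has not been dropped satisfies
$$N'_t\ge t-M/2\ge t/2\ge k_t\qquad(M<t\le h+1).\tag{5}$$
So no exposed sale occurs up to date $h$. After $h$, a sale with $\bar a_t=1$ is covered. A dropped product has $\mu'_t<0$. It follows that $\phi^h$ is regular.

**Step 3: The deviations are almost IC.** Suppose $t\le M$ or $t>h$. Apart from the randomized sales, $\phi^h$ differs from $\phi$'s covered sales only by adding sales with $\mu_t'\ge0$ and removing dropped products. Dropped products have $\theta<0$ on $G$, and randomized sales are added only if the surplus stays nonnegative. Thus
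$$Y_t'\ge-P(G^c\mid\mathcal F_{k_t}).\tag{6}$$

Now let $M<t\le h$, $k=k_t$ and $x=3B\sqrt{2\ell/t}$. On $G$, every product with $\theta\ge0$ is sold, and by (5) none with $\theta<-x$ is sold. All these sales are covered. Hence
$$Y'_t\ge\tfrac12E[\theta^+\mid\mathcal F_k]-e_t,\tag{7}$$
where
$$e_t=P(G^c\mid\mathcal F_k)+\big(E[V\mid\mathcal F_k]\big)^+,\qquad V=\theta^-1\{\theta\ge-x\}-\tfrac12\theta^+.$$

**Claim.** $E[e_t]\le C\eta$.

*Proof for the claim.* Note that $x\le C\sqrt{\ell/M}$, which tends to zero. In case (iii)(a), $V\le0$ and there is nothing more to prove.

In case (iii)(b), keep only qualities in $[-x,3\Gamma x]$, and substitute $\theta=3\Gamma y$ in the positive part. For any $F\in\mathcal F_k$,
$$E[V;F]\le\Gamma\int_0^xy\,\big[P_{-y}(F)-\tfrac92P_{3\Gamma y}(F)\big]\,dy.$$
Let $L_\theta$ be the likelihood of the first $k$ signals. The bracket is at most $P_{-y}(L_{-y}>eL_{3\Gamma y})$. By Markov's inequality and (iii)(b), this is at most $\exp(-\lambda+C\lambda^2kx^2)$ for every $\lambda\ge1$.

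Take $\lambda=13\ell$ and use $kx^2\le C\ell/M$. The exponent is at most $-13\ell+C\ell^3/M$, which is at most $-12\ell$ if $A$ is large. Taking the supremum over $F$ proves the claim. □

**Step 4: Restoring exact incentive compatibility.** Let $\varepsilon=T^{-2}$. Let $\psi$ secretly follow $\phi^T$ with probability $\varepsilon$, the myopic policy with probability $\varepsilon$, and $\phi^h$ otherwise. It is regular, and $U(\psi)\ge U(\phi^h)-4/T$.

For $t\le M$, we have $Y_t^\psi\ge\varepsilon\kappa-\eta>0$. For $t>M$, (6) and (7) give
$$Y_t^\psi\ge\tfrac\varepsilon2E[\theta^+\mid\mathcal F_{k_t}]-e_t.$$
Let $\Omega_t=\bigcup_{r\le t}\{Y_r^\psi<0\}$, which belongs to $\mathcal F_{k_t}$. The last display and the claim imply
$$E[\theta^+;\Omega_T]\le CT\eta/\varepsilon=CT^{-9}.\tag{8}$$

Define
$$D_t=\bigcup_{r\le t}\{Y_r^\psi<0,\ N_t^\psi\ge k_r\}.$$
These events increase in $t$, are contained in $\Omega_t$, and are known to the platform at date $t$. On $\{N_t^\psi\ge k_t\}$, the events $D_t$ and $\Omega_t$ coincide.

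Let $\psi^*$ follow $\psi$ until $D_t$ first occurs, and act myopically from that date on. It is regular. Outside $\Omega_t$, it agrees with $\psi$ through date $t$, and $Y_t^\psi\ge0$ there. On $\Omega_t$, all its covered sales at date $t$ are myopic. Hence $\psi^*$ is IC.

Its sales after the switch have nonnegative expected payoff, because $v(\theta)\ge\theta$. The sales it gives up are $Z_t=a_t^\psi1_{D_t}$. Their covered part has expected surplus $E[Y_t^\psi;\Omega_t]\ge-C\eta$, and their exposed part has nonnegative expected surplus. By (8),
$$E[|\theta|Z_t]=2E[\theta^+Z_t]-E[\theta Z_t]\le CT^{-9}.$$
Splitting at $|\theta|=T^{-4}$ gives $E[Z_t]\le CT^{-4}$. Therefore $U(\psi^*)\ge U(\phi^h)-1$. Since $\phi$ is a response,
$$E[v(\theta)(S'-S)]=U(\phi^h)-U(\phi)\le2\qquad\text{for every }h\ge M.\tag{9}$$

**Step 5: The comparison.** Fix $\delta\in(0,1]$. Take $h=\max(M,\lceil2B^2\ell/\delta^2\rceil)$, and let $b=v(0)\ge0$. On $G$ there are three cases.

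- If $\theta\ge\delta$, the product is never dropped. After date $h$, (5) gives $w_{N'_t}\le\delta$ and hence $\mu_t'\ge0$. So $S'\ge\max(S,T-M)$, and $v(\theta)(S'-S)\ge\max(b,\delta)(T-S)-M$.
- If $0\le\theta<\delta$, the product is never dropped, and $v(\theta)(S'-S)\ge0$.
- If $\theta<0$, then $v(\theta)(S'-S)\ge-\theta^-(S'-S)^+-b(S-S')^+$.

In the last case, $(S'-S)^+$ is at most the number of sales of $\phi^h$ at dates when $\phi$ does not sell. These are all plausible. Also, $S>S'$ requires that the product was dropped, which implies $\theta\le-w_h$.

Combining these cases with (4), (9), Lemma 2 and $P(G^c)\le\eta$ gives
$$\max(b,\delta)\,E[T-S;\theta\ge\delta]\le CM+CbM/w_h.$$
Finally, $1/w_h\le C(1/\delta+\sqrt{M/\ell})\le C(1/\delta+\ell)$. This proves Lemma 3.

For Theorem 1, write
$$R=\int_0^1\big(E[T-S;\theta\ge\delta]+E[S;\theta\le-\delta]\big)\,d\delta.$$
Bound the integrand by $T$ for $\delta\le1/T$, and by Lemmas 2 and 3 elsewhere. This gives $R\le CM\ell$. Q.E.D.

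### A.5 Proof for Lemma 4

Selling until $N_t=\sigma$ loses at most $C\ell^2$, by (4) and $P(G^c)\le\eta$.

Conversely, take any policy with $R\le C\ell^2$, and let $F=\{S\le T/2\}$. For each $y\in[T^{-1/8},x_0/2]$, some $\theta\in[y,2y]$ has $P_\theta(F)\le CR/(Ty^2)\le T^{-1/2}$.

By (iii)(b) with $\lambda=1$ and Jensen's inequality, each signal has divergence at most $9\Gamma y^2$ between $-y$ and $\theta$. If $P_{-y}(F)\ge1/2$, the chain rule and (3) give $9\Gamma y^2E_{-y}[S+1]\ge\ell/4-\log2$. Otherwise $E_{-y}[S]\ge T/4$. In both cases $E_{-y}[S]\ge c\ell/y^2$. Multiplying by $y$ and integrating gives $R\ge c\ell^2$. Q.E.D.

### A.6 Proof for Theorem 2

Assumption 1(iii)(b) holds here. Let $\Phi$ be the standard normal distribution function. Pairing the qualities $y$ and $-y$ gives
$$r(k)=E\min\big(E[\theta^+\mid\mathcal F_k],E[\theta^-\mid\mathcal F_k]\big)\ge c\int_0^{x_0}y\,\Phi(-y\sqrt k)\,dy\ge\frac c{k+1}.$$
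Put $\epsilon=1/500$ and $W=\sum_t1/(k_t+1)$. If $W>\epsilon^2\ell^3/(\log\ell)^2$, Lemma 1 proves the theorem. Assume the opposite. I show that every IC policy then has $R\ge\sqrt T$.

**Step 1: A stage of fast release.** Let $d(n)=\#\{t:k_t<n\}$. Then $\sum_{j\ge0}2^{-j}d(2^j)\le2W$. At least $\ell/3$ powers of two lie in $[1,T^{1/4}]$, so one of them, $n$, has $d(n)\le6Wn/\ell$. Define
$$x=\frac{\log\ell}{\sqrt{\epsilon\ell n}},\qquad H=\frac{4\log\ell}x.$$
Then $x^2d(n)\le6\epsilon\ell$ and $H^2/n=16\epsilon\ell$. Also, $x^2n$ tends to zero.

**Step 2: An unlucky record.** Let $\Sigma_j=s_1+\dots+s_j$. For $n\le j\le\infty$, define
$$A_j=\{\Sigma_n\le-2H-\tfrac34xn\}\cap\{\Sigma_i\le-H-\tfrac34xi\text{ for all }n<i\le j\}.$$
Let $Q$ be the law conditional on $\theta\in[-1.1x,-x]$, an event of probability at least $cx$. For large $T$,
$$Q(A_n)\ge\Phi(-8\sqrt{\epsilon\ell})\ge T^{-33\epsilon}.$$
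For each such $\theta$, the walk $\Sigma_i+\frac34xi$ has drift at most $-x/4$. By the exponential martingale bound, it rises by $H$ after step $n$ with probability at most $e^{-xH/2}=\ell^{-2}$. So $Q(A_\infty)\ge(1-\ell^{-2})Q(A_n)$.

**Step 3: This record blocks sales.** Let $\theta\ge0$ and $y\in[x,1.1x]$. On $A_j$, the log-likelihood ratio of the first $j$ signals under $\theta$ against $-y$ is
$$(\theta+y)\Sigma_j-\tfrac j2(\theta^2-y^2)\le-\theta H-xH-x^2j/5.$$
By (2), $E[\theta^+e^{-\theta H}]\le C/H^2$. Averaging over $y$ therefore gives
$$E[\theta^+;A_j]\le CH^{-2}\ell^{-4}e^{-x^2j/5}Q(A_n).$$
If $0\le X\le1$ and $E[\theta X\mid\mathcal F_j]\ge0$, then $cx^2E_Q[X;A_j]\le E[\theta^+;A_j]$. Since $xH\ge1$,
$$E_Q[X;A_\infty]\le C\ell^{-4}e^{-x^2j/5}Q(A_n).$$

Let $\tilde S=\sum_{t:k_t\ge n}\bar a_t+\sum_{j\ge n}X_j$. Apply the last bound to each term, using (1). For the first sum, use $e^{-x^2k/5}\le10/(x^2(k+1))$ for $k\ge1$. This gives
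$$E_Q[\tilde S;A_\infty]\le C\ell^{-4}(W+1)x^{-2}Q(A_n)\le C\ell^{-1}x^{-2}Q(A_n).$$
Fewer than $d(n)+n$ sales are not counted in $\tilde S$. Put $n^*=\lceil d(n)+n+x^{-2}\rceil$ and $F=\{S<n^*\}$. Markov's inequality gives $Q(F)\ge Q(A_n)/2$. Hence $P_{-y}(F)\ge T^{-34\epsilon}$ for some $y\in[x,1.1x]$.

**Step 4: Good products are blocked too.** The event $F$ depends only on the randomization and the first $n^*$ signals. For $\theta\in[0,x]$, the Cauchy–Schwarz inequality gives
$$P_\theta(F)\ge P_{-y}(F)^2e^{-n^*(\theta+y)^2}\ge T^{-95\epsilon},$$
because $n^*(2.1x)^2\le4.41(6\epsilon\ell+3)\le27\epsilon\ell$. Since $n^*\le T/2$, for large $T$,
$$R\ge cTx^2T^{-95\epsilon}\ge cT^{0.56}/\ell\ge\sqrt T.$$
Q.E.D.

### A.7 Proof for Theorem 3

Let $\Lambda_n$ be the log-likelihood ratio of $\theta_H$ against $\theta_L$ after $n$ signals. Let $B$ bound the absolute value of its increments. Note that $\alpha<1$, and that $m_n\ge0$ exactly when $\Lambda_n\ge\bar z:=\log(1/\alpha)$.

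Write $\gamma=\alpha I$, $D=E_H[T-S]$ and $J=E_L[S]$. Then
$$R=p\theta_HD+(1-p)|\theta_L|J.$$

**Claim (a).** *Every IC policy has $J\le\ell/I+CM$.*

*Proof.* If $0\le X\le1$ and $E[\theta X\mid\mathcal F_k]\ge0$, then $E_L[X]\le E_L\min(1,\alpha e^{\Lambda_k})$. This equals $\alpha$ for $k=0$. For $k\ge1$ it is at most $E_L[e^{\Lambda_k/2}]$, which decays geometrically. Summing over (1) gives $J\le\alpha\tau+CM$. □

**Claim (b).** *Every policy has $J\ge(\ell-\log(1+D))/I-C$.*

*Proof.* We may assume $J\le\ell/I$. For $F=\{S\le T/2\}$, we have $P_L(F)\ge1-2\ell/(IT)$ and $P_H(F)\le2D/T$. The divergence between the two laws of the platform's history is at most $B+IJ$. Now apply (3). □

**Claim (c).** *For a sufficiently large constant $M$, some IC policy has $D\le C$.*

*Proof.* I use the forward algorithm of Lyu (2024), with a floor at $-\ell$. Write $\Lambda(t)=\Lambda_{N_t}$. The function $z\mapsto E[\theta;\Lambda(t)>z]$ is nondecreasing and right-continuous on $[-\ell,\bar z]$. Let $z_t$ be the smallest point of this interval at which it is nonnegative. Since $E[\mu_t^+]\ge\kappa>0$, this point exists and $z_t<\bar z$.

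Sell above $z_t$ and not below it. At equality, do not sell if $z_t=-\ell$. Otherwise randomize so that $E[\theta a_t]=0$.

*Missed sales.* The event $\{\Lambda(t+1)>z_t\}$ is obtained from $\{a_t=1\}$ by removing histories with negative posterior mean. Hence $z_{t+1}\le z_t$, and it follows that $\Lambda(t)\ge z_t-\bar z-B$.

While $z_t>-\ell$, zero surplus gives $P_L(a_r=1)=\alpha P_H(a_r=1)$ for all $r\le t$. Wald's identity for $E_L[\Lambda(t)]$ then yields
$$z_t\le C-\gamma\sum_{r<t}P_H(a_r=1).$$
Since $P_H(a_r=1)\ge\kappa$, these thresholds fall at least linearly. Since $P_H(a_r=0)\le e^{z_r}$, the sum is then at least $t-C$. So for some constant $C_1\ge B$,
$$z_t\le\max(C_1-\gamma t,\,-\ell)\quad\text{for all }t.$$
It follows that $D\le\sum_te^{z_t}\le C$. Also, $z_t=-\ell$ for $t\ge\tau+t_0$, where $t_0=\lceil C_1/\gamma\rceil$.

*Incentives.* Dates with $k_t=0$ are IC by construction. Let $k=k_t\ge1$, so that $t\ge\tau+Mk$, and take $M>t_0$. A product sold at $t$ has been sold at every date since $\tau+t_0$, so $N_t\ge k$. Thus all sales are covered and the policy is regular. It remains to show that
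$$P_L(a_t=1\mid\mathcal F_k)\le\alpha e^{\Lambda_k}P_H(a_t=1\mid\mathcal F_k).\tag{10}$$
If $\Lambda_n\le-\ell$ for some $1\le n\le k$, both sides vanish. Otherwise, the product is sold at $t$ whenever $\Lambda_n\ge\Lambda_k$ for all $n>k$. Under $\theta_H$ the walk has positive drift, so this has probability at least $c$. The right side of (10) is then at least $ce^{-Bk}$.

For the left side, let $r\le t$ be the first date of the unbroken run of sales that includes $t$. Then $\Lambda(r)\le C_1-\gamma(r-1)$ and $\Lambda(t)>-\ell\ge-\gamma\tau$. Hence
$$\Delta_r:=\Lambda_{N_r+t-r}-\Lambda_{N_r}\ge\gamma Mk-\gamma(t-r)-C.$$
Choose $\gamma'\in(\gamma,I)$ and $\lambda>0$ with $E_L[e^{\lambda(\Lambda_2-\Lambda_1+\gamma')}]\le1$. For fixed $r$, bound the increments with index at most $k$ by $B$, and apply optional sampling to the rest. As $\gamma'\le B$, this gives
$$E_L[e^{\lambda(\Delta_r+\gamma'(t-r))}\mid\mathcal F_k]\le e^{2\lambda Bk}.$$
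By Markov's inequality, the left side of (10) is at most
$$Ce^{-\lambda(\gamma M-2B)k}\sum_{r\le t}e^{-\lambda(\gamma'-\gamma)(t-r)}\le Ce^{-\lambda(\gamma M-2B)k}.$$
So (10) holds for all $k\ge1$ once $M$ is a large enough constant. □

Fix such an $M$. By Claims (a) and (b), every IC policy has
$$|J-\ell/I|\le C+\log(1+D)/I.$$
In particular, the policy of Claim (c) has $|J-\ell/I|\le C$. Comparing the payoff of a response with that policy's payoff, and using $v(\theta_H)\ge\theta_H$ and $|v|\le1$, gives
$$p\theta_HD\le|J-\ell/I|+C\le C+\log(1+D)/I.$$
Hence $D\le C$, and so $R\le(1-p)|\theta_L|\ell/I+C$. Claim (b) also implies $R^d\ge(1-p)|\theta_L|\ell/I-C$. Q.E.D.

### A.8 Proof for Proposition 2

Let $\theta^*=\max(0,\theta_1,\dots,\theta_K)$. A consumer who is recommended product $i$ must prefer it to the outside option. So (1) holds for each product with its own signals, and the proof of Lemma 2 applies. Under any IC policy, expected total sales are therefore at most $T\,P(\theta^*>0)+CM$.

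Now consider the following policy, which uses the hidden exploration of Mansour et al. (2020). In each of the first $M$ periods, recommend a uniformly random product with probability $q$. Otherwise recommend the best option given the initial signals. Each product is strictly best with positive probability, so this is IC for a small constant $q>0$. After date $M$, recommend myopically, which is always IC.

With probability at least $1-Ce^{-cM}$, each product has at least $\lfloor qM/(2K)\rfloor$ signals by date $M$, and the estimator based on that many signals identifies its quality. Myopic choice does at least as well as acting on these estimates. For large $A$, this policy thus loses at most $CM$. Positive qualities are bounded away from zero, so its expected sales are at least $T\,P(\theta^*>0)-CM$.

The platform's payoff is $(1-b)(T\,E\theta^*-R)$ plus $b$ times expected sales. Comparing a response with this policy gives $(1-b)R\le CM$. Q.E.D.
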